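# Summable Step Size Growth Is Necessary for the Modified Bregman Golden Ratio Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Bregman golden ratio algorithm of Kumar and Vetrivel multiplies its step size by $1+\gamma_k$ whenever a local Lipschitz test is passed, where $\sum\gamma_k<\infty$. We show that this summability condition cannot be weakened. For every bounded sequence with $\sum\gamma_k=\infty$, however slow the divergence, and all admissible values of the other parameters, we construct a kernel for which neither sequence of iterates converges. The kernel satisfies the standard assumptions, and the problem is a monotone Lipschitz variational inequality on a polytope in $\mathbb R^8$. For bounded $(\gamma_k)$, summability is necessary and sufficient for convergence on all strictly complementary problems over polytopes. In contrast, with the Euclidean kernel and small test parameters, the algorithm tolerates a constant growth factor.

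## 1. Introduction

Let $\mathcal H$ be a Euclidean space, $A:\mathcal H\to\mathcal H$ an operator and $g:\mathcal H\to(-\infty,+\infty]$ a convex function. We consider the mixed variational inequality of finding $w^*\in\operatorname{dom}g$ with
$$\langle A(w^*),w-w^*\rangle+g(w)-g(w^*)\ge0\qquad\forall w\in\mathcal H,\tag{1}$$
and write $S$ for its solution set.

Malitsky's golden ratio algorithm [7] solves monotone problems of this form with one evaluation of $A$ per iteration. Tam and Uteda [14] introduced its Bregman version (B-GRAAL), which uses the distance $B_h$ of an $\alpha$-strongly convex kernel $h$. Kumar and Vetrivel [6] combined B-GRAAL with a step size rule of Hoai [5], so that the Lipschitz constant need not be known. With $\phi=(1+\sqrt5)/2$ and $\beta=1-1/\phi=\phi^{-2}$, their method reads as follows.

> **Algorithm 1 (Modified B-GRAAL [6]).** Choose $\lambda_0>0$, $0<\eta_1<\eta_0<\phi/2$, positive numbers $\gamma_k$, and points $w_0=\bar w_0$ and $w_1$. For $k=1,2,\dots$:
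>
> **Step 1.** If $\lambda_{k-1}\|A(w_k)-A(w_{k-1})\|>\eta_0\alpha\|w_k-w_{k-1}\|$, set
> $$\lambda_k=\eta_1\alpha\frac{\|w_k-w_{k-1}\|}{\|A(w_k)-A(w_{k-1})\|}\qquad(\text{a reset}).$$
> Otherwise set $\lambda_k=(1+\gamma_{k-1})\lambda_{k-1}$ (a growth step).
>
> **Step 2.** Define $\bar w_k$ by $\nabla h(\bar w_k)=\beta\nabla h(w_k)+(1-\beta)\nabla h(\bar w_{k-1})$, and set
> $$w_{k+1}=\operatorname*{argmin}_w\Big\{\langle A(w_k),w\rangle+g(w)+\tfrac1{\lambda_k}B_h(w,\bar w_k)\Big\}.$$

The analysis in [6] assumes $\sum\gamma_k<\infty$, which ensures that only finitely many resets occur. There is good reason to suspect that the assumption is merely technical. One of the sequences used in the experiments of [6] has a sum exceeding $10^{16}$. Moreover, several Euclidean methods allow geometric growth, including the adaptive golden ratio algorithm [1, 7], its recent simplification by Soe, Tam and Vetrivel [13], and the method of Ou, Themelis and Latafat [10]. For Bregman distances less is known: the adaptive method of [14] is proved to converge only under a sufficiently small cap on the step sizes.

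This leads us to ask which growth sequences Algorithm 1 can tolerate. Is $\gamma_k\to0$ enough, or at least $\gamma_k=O(1/(k\log k))$? We prove that no bounded nonsummable sequence guarantees convergence, however small $\eta_0$ and $\eta_1$ are (Theorem 4.5). The failure is caused by the geometry, since a Euclidean convergence theorem does hold for nonsummable growth (Proposition 3.3). To our knowledge, this is the first exact characterization of the admissible growth in a step size rule of this type.

Our construction draws on three earlier ideas. Bolte and Pauwels [2] designed a kernel to make mirror descent fail, using a constant step size and no strong convexity requirement. Cai et al. [3] showed that accumulated dual variables can slow optimistic multiplicative weights for arbitrarily long; see also [4]. Finally, we certify our trajectory with the interpolation inequalities of Taylor, Hendrickx and Glineur [15].

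Section 2 recalls the required facts on Bregman distances. Section 3 contains the convergence results, and Section 4 gives the construction and the main theorem.

## 2. Preliminaries

We write $a_+=\max\{a,0\}$ and $B_h(w,v)=h(w)-h(v)-\langle\nabla h(v),w-v\rangle$. The indicator function of a set $C$ is $\iota_C$. We identify $\mathbb C$ with $\mathbb R^2$. If $\chi:\mathbb R\to\mathbb R$ is convex and $\chi'$ is $1$-Lipschitz, then
$$B_\chi(a,b)\ge\tfrac12(\chi'(a)-\chi'(b))^2.\tag{2}$$

**Proposition 2.1** ([14, Proposition 2.1]). *Let $h$ be Legendre, $w\in\operatorname{dom}h$ and $v,v',v''\in\operatorname{int}\operatorname{dom}h$.*

(i) $B_h(w,v)-B_h(w,v')-B_h(v',v)=\langle\nabla h(v)-\nabla h(v'),v'-w\rangle$.

(ii) *If $\nabla h(v)=\mu\nabla h(v')+(1-\mu)\nabla h(v'')$ with $\mu\in\mathbb R$, then*
$$B_h(w,v)=\mu\big(B_h(w,v')-B_h(v,v')\big)+(1-\mu)\big(B_h(w,v'')-B_h(v,v'')\big).$$

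The next fact is known; see [11] for the role of polyhedral domains.

**Lemma 2.2.** *Let $h$ be Legendre, and let $P=\operatorname{dom}h$ be a closed polyhedron. Then $h$ is continuous on $P$, and $B_h(w,v_n)\to0$ whenever $v_n\in\operatorname{int}P$ and $v_n\to w$.*

**Proof.** A lower semicontinuous convex function is continuous on any polyhedron in its domain [12, Theorems 10.2 and 20.5]. For large $n$ we have $2v_n-w\in P$, so convexity gives $0\le B_h(w,v_n)\le h(w)-2h(v_n)+h(2v_n-w)\to0$. ∎

## 3. Convergence of the Modified B-GRAAL

We use the assumptions of [6] in the following slightly stronger form.

- **A.1** $g$ is proper, convex and lower semicontinuous, and $\operatorname{dom}g\subseteq\operatorname{dom}h$.
- **A.2** $h$ is Legendre, $\alpha$-strongly convex and continuously differentiable on $\operatorname{int}\operatorname{dom}h$. Also, $B_h(w,v_n)\to0$ whenever interior points $v_n$ converge to $w\in\operatorname{dom}h$.
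- **A.3** $A$ is monotone and $L$-Lipschitz on the closure of $\operatorname{dom}g$.
- **A.4** $S\neq\emptyset$.

An *instance* consists of such data and starting points in $\operatorname{dom}g\cap\operatorname{int}\operatorname{dom}h$. The iterates are then well defined, as in [14, Lemma 3.2]. We call an instance *regular* if $g=\iota_C$ for a polytope $C$ and some $w^*\in S$ is strictly complementary. This means that $w^*$ lies in the relative interior of the face
$$F=\{w\in C:\langle A(w^*),w-w^*\rangle=0\}.$$
Every matrix game has such a solution.

Put $\theta_k=\phi\lambda_k/\lambda_{k-1}$ and
$$a_k=B_h(w_{k+1},\bar w_k),\qquad b_k=B_h(w_k,\bar w_k),\qquad d_k=B_h(w_k,w_{k-1}),$$
$$\Psi_k(w)=\langle A(w_k),w_k-w\rangle+g(w_k)-g(w).$$
By monotonicity, $\Psi_k\ge0$ on $S$. Proposition 2.1(ii) gives
$$B_h(w,\bar w_k)\le\beta B_h(w,w_k)+(1-\beta)B_h(w,\bar w_{k-1}),\tag{3}$$
and in particular $b_{k+1}\le a_k/\phi$. The following estimate is the one underlying [6, 14].

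**Lemma 3.1.** *On every instance, $\lambda_k\ge\min\{\lambda_0,\eta_1\alpha/L\}$. For $k\ge2$, $w\in\operatorname{dom}g$ and $\eta\ge(1+\gamma_{k-1})\eta_0$,*
$$\begin{aligned}\lambda_k\Psi_k(w)\le{}&\phi^2\big(B_h(w,\bar w_k)-B_h(w,\bar w_{k+1})+b_{k+1}-a_k\big)\\&+\theta_k(a_k-b_k-d_{k+1})+\eta(d_k+d_{k+1}).\end{aligned}\tag{4}$$

**Proof.** Only a reset decreases the step size, and it returns at least $\eta_1\alpha/L$. Optimality in Step 2 gives
$$\lambda_k\big(\langle A(w_k),w_{k+1}-w\rangle+g(w_{k+1})-g(w)\big)\le\langle\nabla h(\bar w_k)-\nabla h(w_{k+1}),w_{k+1}-w\rangle.\tag{5}$$
Since $\nabla h(w_{k+1})=\phi^2\nabla h(\bar w_{k+1})-\phi\nabla h(\bar w_k)$, Proposition 2.1 shows that the right side equals the first term on the right of (4).

Next apply (5) at index $k-1$ with $w=w_{k+1}$. Its right side is then $\phi(a_k-b_k-d_{k+1})$. Multiply by $\lambda_k/\lambda_{k-1}$ and add the result to (5). The remaining term $\lambda_k\langle A(w_k)-A(w_{k-1}),w_k-w_{k+1}\rangle$ is at most $\eta(d_k+d_{k+1})$, by Step 1 and strong convexity. ∎

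Convergence for summable $(\gamma_k)$ is stated in [6] without regularity. However, the passage to the limit there needs a further argument when a cluster point lies on the boundary of $\operatorname{dom}h$; compare [9]. We therefore prove the version that we use.

**Proposition 3.2.** *Let $\sum\gamma_k<\infty$. Then $w_{k+1}-w_k\to0$ on every instance. On every regular instance, $(w_k)$ and $(\bar w_k)$ converge to the same solution.*

**Proof.** A reset multiplies the step size by less than $\eta_1/\eta_0$, while $\prod(1+\gamma_k)<\infty$. As in [5], there are therefore finitely many resets, and $\lambda_k$ has a positive limit. Fix $\eta\in(\eta_0,\phi/2)$ and put
$$E_k(w)=\phi^2B_h(w,\bar w_k)+\eta d_k-\phi b_k.$$
For large $k$ we have $\phi\le\theta_k\le\phi+\beta/2$. Thus (4) and $b_{k+1}\le a_k/\phi$ yield
$$E_{k+1}(w)+\lambda_k\Psi_k(w)+\tfrac\beta2a_k+(\phi-2\eta)d_{k+1}\le E_k(w).\tag{6}$$
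For $w^*\in S$ and large $k$, Proposition 2.1(i), (5) and $\Psi_{k+1}(w^*)\ge0$ give
$$\begin{aligned}\phi\big(B_h(w^*,\bar w_{k+1})-B_h(w^*,w_{k+1})-b_{k+1}\big)&\ge\lambda_k\langle A(w_k)-A(w_{k+1}),w_{k+1}-w^*\rangle\\&\ge-\eta_0\big(d_{k+1}+B_h(w^*,w_{k+1})\big).\end{aligned}$$
Hence $E_{k+1}(w^*)\ge B_h(w^*,\bar w_{k+1})$. By (6), this distance is bounded, $\sum\Psi_k(w^*)<\infty$, and $a_k,b_k,d_k\to0$. This proves the first claim.

Now let $w^*$ be strictly complementary. On $C$, the function $\operatorname{dist}(\cdot,F)$ is at most a constant times $\langle A(w^*),\cdot-w^*\rangle$, as one checks at the vertices. So $\sum\operatorname{dist}(w_k,F)<\infty$. Take a subsequence $w_{k_i}\to\hat w\in F$.

For $w\in F$, write $w^*=\mu w+(1-\mu)w'$ with $w'\in F$ and $0<\mu<1$. The functions $B_h(w^*,\cdot)$ and $\mu B_h(w,\cdot)+(1-\mu)B_h(w',\cdot)$ differ by a constant, so $E_k(w)$ is bounded. Sum (6) over $n$ steps starting at $k_i$, and let $i\to\infty$. This bounds $n\langle A(\hat w),\hat w-w\rangle$ from above independently of $n$. Thus $\langle A(\hat w),w-\hat w\rangle\ge0$ on $F$, and
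$$\Psi_k(\hat w)\ge\langle A(\hat w),w_k-\hat w\rangle\ge-\|A(\hat w)\|\operatorname{dist}(w_k,F).$$
By (6), $E_k(\hat w)$ converges, and by A.2 its limit is $0$. Therefore $\bar w_k\to\hat w$ and $w_k\to\hat w$. Finally, for each $w\in C$, (6) bounds the partial sums of $\lambda_k\Psi_k(w)$ from above. Hence $\lim\Psi_k(w)\le0$, that is, $\hat w\in S$. ∎

### 3.1. The Euclidean kernel

For comparison with Section 4, we record the analogue for Algorithm 1 of the adaptive convergence result of [13]. The energy has the same form as theirs.

**Proposition 3.3.** *Let $h=\frac12\|\cdot\|^2$, $\eta_0\le1/4$ and $\gamma_k\le1/10$ for all $k$. Then $(w_k)$ and $(\bar w_k)$ converge to a solution on every instance.*

**Proof.** Here $b_{k+1}=a_k/\phi^2$ and $0<\theta_k<1.8$. For $w^*\in S$, put $V_k=\phi^2B_h(w^*,\bar w_k)+0.3d_k+\phi b_k$. Then (4) gives
$$V_k-V_{k+1}\ge(1-\theta_k)a_k+(\theta_k-0.6)d_{k+1}+(\theta_k+\phi)b_k.$$
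The right side is affine in $\theta_k$. It is at least $a_k/50$ at $\theta_k=0$ because $d_{k+1}\le\phi a_k+\phi^2b_k$, and at $\theta_k=1.8$ because $a_k\le\frac43d_{k+1}+4b_k$.

Hence $a_k,b_k,d_k\to0$, and $\|\bar w_k-w^*\|$ converges for every $w^*\in S$. By (5), all cluster points are solutions. Taking one of them as $w^*$ completes the proof. ∎

## 4. Nonconvergence for Nonsummable Growth

Fix $\lambda_0,\eta_0,\eta_1$ and a bounded positive sequence with $\sum\gamma_k=\infty$. Our kernel will have $\alpha=1/8$. Other values are obtained by scaling $h$, $\alpha$ and $\lambda_0$ together. Put
$$\kappa_0=\frac{\eta_0}8,\qquad\kappa_1=\frac{\eta_1}8,\qquad r_0=\frac{\beta\kappa_1}{4\sqrt{10}}.$$

### 4.1. The problem

Write $w=(s,x,z,r,u,m)\in\mathbb R^4\times\mathbb C^2=\mathbb R^8$, and set
$$P=\{w:s\ge0,\ s+x\ge0\},\qquad C=P\cap[-1,1]^8,\qquad g=\iota_C.$$
With the convex function $Q(x,r)=\big(x+\frac{r^2-r_0^2}{2r_0}-\frac12\big)_+^2$, define
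$$A(w)=\big(1,\ \ z(1-2x)+2x+\partial_xQ,\ \ -x(1-x),\ \ \partial_rQ,\ \ -\mathrm iu,\ \ 0\big).\tag{7}$$
The symmetric part of the Jacobian of $A-\nabla Q$ has only one possibly nonzero entry, the diagonal entry $2-2z$. So $A$ is monotone and Lipschitz on $C$.

For $w^*=(0,0,\frac12,0,0,0)$ we have $\langle A(w^*),w-w^*\rangle=\frac12s+\frac12(s+x)$. Thus $w^*$ is a strictly complementary solution. The points $w^\pm=(0,0,0,\pm r_0,0,0)$ are also solutions.

We call a point with $r=\pm r_0$ *quiet* if $x=0$, and a *spike* if $x=1$. At these points,
$$A(w)=\begin{cases}(1,z,0,0,-\mathrm iu,0)&\text{if }w\text{ is quiet},\\(1,3-z,0,\pm1,-\mathrm iu,0)&\text{if }w\text{ is a spike}.\end{cases}\tag{8}$$

### 4.2. The iterates

We first construct sequences obeying Step 1 and
$$y_{k+1}=\bar y_k-\lambda_kA(w_k),\qquad\bar y_{k+1}=\bar y_k-\beta\lambda_kA(w_k),\tag{9}$$
with $w_0=w_1$ and $y_1=\bar y_1=(0,0,0,2r_0,1,0)$. For now, each $w_k$ is chosen freely after $y_k$ is known. Section 4.3 supplies a kernel with $\nabla h(w_k)=y_k$.

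Every $w_k$ will be quiet or a spike. Hence we can write
$$y_k=(-t_k,\xi_k,0,\rho_k,p_k,0),$$
with bars for the coordinates of $\bar y_k$. For $k\ge2$,
$$y_{k+1}-y_k=-\lambda_kA(w_k)+(1-\beta)\lambda_{k-1}A(w_{k-1}).\tag{10}$$
The sequence $\bar t_k$ increases, although $t_k$ may decrease after a reset.

The trajectory is divided into stages, each consisting of many quiet points followed by one spike. During a stage, $z$ slowly changes sign, so $\xi$ becomes very negative and then returns to $0$. Meanwhile $m$, on which $A$ does not depend, rotates much faster than $z$ moves. This keeps the observed Lipschitz ratio small and lets the step size grow. The coordinate $\xi$ finally jumps across $0$. This produces a spike, which reverses the sign of $r$.

**Parameters.** Put $G=1+\sup\gamma_k$, $M=500/\kappa_1$ and, for $j\ge1$,
$$\delta_j=\frac{\delta_1}{(2G^2)^{j-1}},\qquad\Lambda_j=\frac M{\delta_j},\qquad R_j=3\kappa_0\Lambda_j,\qquad\sigma_j=(-1)^{j-1}.$$
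Here $\delta_1>0$ is sufficiently small in terms of $\lambda_0,\eta_0,\eta_1$ and $G$ only. Stage $j$ also has a parameter $\varepsilon_j>0$, taken sufficiently small after the earlier stages are fixed. Set
$$T_j=M\varepsilon_j^{-3},\qquad\nu_j=\delta_j/T_j^2.$$
Let $t_j^*$ be the largest $t_k$ in stages $1,\dots,j$, with $t_0^*=-\infty$. Define $\nu(t)=\nu_j$ on $(t_{j-1}^*,t_j^*]$. While constructing stage $j$, we use this value for all $t>t_{j-1}^*$.

Our induction hypothesis is that the first index $n$ of stage $j$ is a growth step and
$$\begin{gathered}\lambda_n\le R_j,\qquad t_{j-1}^*\le\bar t_n+R_j,\qquad\xi_n\le0,\qquad\bar\xi_n\le0,\\|p_n/\bar p_n-1|\le\tfrac1{10},\qquad\big|\log|\bar p_n|\big|\le\tfrac12-2^{-j}.\end{gathered}\tag{11}$$
This holds for $j=n=1$.

**Choice of $s_k$.** Step 1 and (9) involve only differences of the $s_k$, so we fix their common additive constant at the end. We choose them so that the $t_k$ are distinct and
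$$\int_{t_k}^{t_l}\nu<s_k-s_l<2\int_{t_k}^{t_l}\nu\qquad\text{whenever }t_k<t_l.\tag{12}$$
If $t_k$ differs from all earlier values, (12) allows a nonempty open interval of choices for $s_k$. To see this, interpolate or extrapolate linearly in the variable $\int\nu$.

To ensure distinctness, we maintain the following property: the values $t_{k+1}<t_{k+2}<\cdots$ that would result from growth steps alone after step $k$ avoid $t_1,\dots,t_k$. By (10), a growth step preserves this property. At a reset, the property excludes only countably many values of $\lambda_k$, and each arises from at most two values of $s_k$. So a suitable $s_k$ always exists.

**A trial run.** Fix $j$, drop it from the notation, and put $\tau_k=t_k-\bar t_n$. For a parameter $c\in[\delta,3\delta]$ and $k\ge n$, choose the quiet points
$$x_k=0,\quad z_k=c-\frac{\varepsilon\vartheta_k}\Lambda,\quad r_k=\sigma r_0,\quad u_k=\varepsilon^2p_k,\quad m_k=\varepsilon p_k,\tag{13}$$
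where $\vartheta_k$ is the argument of $p_k/\bar p_n$ nearest to $\varepsilon^2\tau_k$. Stop at the first index $N$ with $\tau_N\ge5T$.

By (8), the tests at indices $k>n$ do not involve $c$. Therefore $\lambda_k,t_k,s_k,p_k$ and $N$ can be taken independent of $c$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with earlier stages fixed. They are uniform in $k$, $c$ and the choices of $s_k$.

**Lemma 4.1.** *For small $\varepsilon$, the index $N$ is finite, and the following hold for $n\le k,l\le N$.*

(i) *$\lambda_k\le G^2R$, $\ \tau_k\le6T$, $\ \frac12\le|p_k|\le2$, and $|\vartheta_k-\varepsilon^2\tau_k|\le\frac15$.*

(ii) *If $|\vartheta_k-\vartheta_l|\le1$, then $|z_k-z_l|\le3|m_k-m_l|/\Lambda$. Otherwise $|z_k-z_l|\le2\delta|t_k-t_l|/T$.*

(iii) *There is $n'$, independent of $\varepsilon$, such that $\lambda_k\ge\kappa_1\Lambda/4$ whenever $k\ge n'$.*

**Proof.** (i) We argue by induction, adding the assertion that $\lambda_k>GR$ can occur only at a growth step. The case $k=n$ follows from (11). Let $k>n$. Then $\tau_k\le5T+G^2R\le6T$ and
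$$\tau_k=\beta\sum_{l=n}^{k-2}\lambda_l+\lambda_{k-1}.\tag{14}$$
With $\omega_l=p_l/\bar p_l$, the recursion (9) reads
$$p_{l+1}/\bar p_l=1+\mathrm i\varepsilon^2\lambda_l\omega_l,\qquad\bar p_{l+1}/\bar p_l=1+\mathrm i\beta\varepsilon^2\lambda_l\omega_l.$$
Hence $\omega_l=1+O(\varepsilon^2)$ for $n<l\le k$. Summing logarithms and using (14) gives a total error of $O(\varepsilon^2+\varepsilon^4T)=O(\varepsilon)$. Thus
$$p_k/\bar p_k=1+O(\varepsilon^2),\qquad p_k/\bar p_n=\exp\big(\mathrm i\varepsilon^2\tau_k+O(\varepsilon)\big).\tag{15}$$
This proves the claims about $p_k$ and $\vartheta_k$.

If $\lambda_{k-1}\le GR$, both claims about $\lambda_k$ are immediate. Otherwise step $k-1$ was a growth step, so $R<\lambda_{k-2}\le\lambda_{k-1}$ and $k-2>n$. Write $\Delta$ for the increment from $k-1$ to $k$. By (10),
$$\Delta t\ge\beta\lambda_{k-1},\qquad p_k/p_{k-1}=1+\mathrm i\varepsilon^2\Delta t\,(1+O(\varepsilon^2)).$$
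Consequently,
$$|\Delta z|=(1+o(1))\frac{\varepsilon^3\Delta t}\Lambda,\qquad|\Delta m|\le(2+o(1))\varepsilon^3\Delta t,\qquad|\Delta u|=\varepsilon|\Delta m|.$$
Also $t_{k-1}>\bar t_n+R\ge t_{j-1}^*$, so (12) gives $|\Delta s|=O(\varepsilon^6)\Delta t$. It follows that
$$0<\|\Delta w\|\le3\Lambda|\Delta z|\le3\Lambda\|A(w_k)-A(w_{k-1})\|.$$
Since $\lambda_{k-1}>3\kappa_0\Lambda$, step $k$ is a reset and $\lambda_k\le3\kappa_1\Lambda<R$. The induction is complete.

(ii) In the first case, $|p_k|,|p_l|\ge\frac12$ gives $|p_k-p_l|\ge\sin(|\vartheta_k-\vartheta_l|/2)\ge|\vartheta_k-\vartheta_l|/3$. In the second, (i) gives $|\vartheta_k-\vartheta_l|\le2\varepsilon^2|t_k-t_l|$. Now use (13) and $\varepsilon^3/\Lambda=\delta/T$.

(iii) By (i), consecutive indices fall under the first case of (ii). Hence
$$\|A(w_k)-A(w_{k-1})\|\le(3/\Lambda+\varepsilon)|\Delta m|\le4\|\Delta w\|/\Lambda.$$
Every reset therefore returns at least $\kappa_1\Lambda/4$. Since $\sum\gamma_l=\infty$, we can choose $n'$ with $\lambda_n\prod_{l=n}^{n'-1}(1+\gamma_l)\ge\kappa_1\Lambda/4$. This proves (iii), and (14) shows that $N$ is finite. ∎

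Next we tune $c$ so that $\xi$ lands exactly at $1$.

**Lemma 4.2.** *For small $\varepsilon$, there are $c\in[\delta,3\delta]$ and $K\le N$ such that*
$$\tau_K>T/2,\qquad\xi_k\le0\ \ (n\le k<K),\qquad\xi_K=1,\qquad\bar\xi_K<0.$$
*Moreover, $|z_k|\le6\delta$ for $n\le k\le K$.*

**Proof.** Lemma 4.1 gives $z_k=c-\delta\tau_k/T+O(\varepsilon)$, which proves the last claim. For $k>n$, a Riemann sum with mesh $O(1)$ gives
$$\xi_k=\bar\xi_n-\beta\sum_{l=n}^{k-2}\lambda_lz_l-\lambda_{k-1}z_{k-1}=-c\tau_k+\frac{\delta\tau_k^2}{2T}+O(\varepsilon T).$$
As functions of $c$, both $\xi_k$ and $\bar\xi_{k-1}$ are exactly affine, with slopes $-\tau_k$ and $-(\tau_k-\lambda_{k-1})$.

Let $c\in[\delta,2\delta]$. Then $\xi_N>0$, so there is a first index $K(c)>n$ at which $\xi$ is positive. If $\tau_k\le T/2$, all preceding $z_l$ in the stage are positive, and so $\xi_k\le0$. Thus $\tau_{K(c)}>T/2$.

By (14) and Lemma 4.1,
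$$N-n\le\frac{24T}{\beta\kappa_1\Lambda}+O(1)<\frac{\delta T}7.$$
The level sets of $K(\cdot)$ are intervals covering $[\delta,2\delta]$. Hence one of them, with value $K$, has length greater than $7/T$. Choose $c'$ such that both $c'$ and $c'+6/T$ lie in it. Then $\xi_K(c')>6\tau_K/T>3$.

Also $\bar\xi_{K-1}(c')\le0$, since it is a convex combination of $\bar\xi_n,\xi_{n+1},\dots,\xi_{K-1}$. In particular, $\xi_K(c')=O(1)$.

Now increase $c$ from $c'$ until $\xi_K=1$. The increase is $O(1/T)$, so $c\le3\delta$, and the earlier $\xi_k$ remain nonpositive. Since $\xi_K$ falls by more than $2$, the value $\bar\xi_{K-1}$ falls by at least $1$. Therefore
$$\bar\xi_K=\beta\xi_K+(1-\beta)\bar\xi_{K-1}\le2\beta-1<0.\qquad∎$$

**Closing the stage.** Keep the trial run up to $K-1$. Define $w_K$ by (13), but with $x_K=1$, and choose $s_K$ afresh by the rule above. Take $\varepsilon$ so small that $K>n'$, $|s_K-s_{K-1}|\le\delta$, and
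$$2\varepsilon\le\delta,\qquad T\ge\max\{1,\ \bar t_n,\ 12jG^2R\},\qquad\nu_j\le\nu_{j-1}\ \text{ if }j>1.\tag{16}$$
In particular, $|u_k|\le|m_k|\le\delta$ throughout the stage.

By (8), $\|w_K-w_{K-1}\|$ and $\|A(w_K)-A(w_{K-1})\|$ are within $20\delta$ of $1$ and $\sqrt{10}$, respectively. Since $\lambda_{K-1}\ge\kappa_1\Lambda/4$ and $\delta_1$ is small, step $K$ is a reset and
$$|\beta\lambda_K-4r_0|\le120r_0\delta.\tag{17}$$
The first point of the next stage will be quiet, with $|z_{K+1}|\le6\delta$ and $|u_{K+1}|\le\delta$. For any such point, $\kappa_1<\kappa_0$ and the smallness of $\delta_1$ give
$$\lambda_K\|A(w_{K+1})-A(w_K)\|\le\lambda_K(\sqrt{10}+20\delta)\le\kappa_0\le\kappa_0\|w_{K+1}-w_K\|.$$
So step $K+1$ is a growth step, whatever parameters the next stage uses.

We check (11) for stage $j+1$. First, $\lambda_{K+1}\le G\kappa_0\le R_{j+1}$. All step sizes up to index $K$ are at most $G^2R_j$, so $t_j^*\le\bar t_{K+1}+R_{j+1}$. Since $3-z_K>0$, both $\xi_{K+1}$ and $\bar\xi_{K+1}$ are less than $\bar\xi_K<0$. Finally, the derivation of (15) applies at $k=K+1$ and gives the last two conditions for small $\varepsilon$. All stages are thus defined.

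We record three properties of the resulting trajectory.

**(a)** If $j\ge2$, then $t_j^*$ and all $t_k$ in stages after $j$ are at least $t_{j-1}^*+T_j/3$. Indeed, they are at least $\bar t_{K-1}=t_K-\lambda_{K-1}$, and we apply (11), (16) and $\tau_K>T/2$. Also $t_j^*\le7T_j$, and stage $j$ has at least $6j$ quiet points.

**(b)** We have $x_k=(\xi_k)_+$ and $-t_k/4\le\xi_k\le1$. For the lower bound, compare the sums defining $-\xi_k$ and $t_k$ in (9). The second coordinate of $A$ is at most $6\delta_1\le1/8$ at quiet points, and a spike contributes at most $4\lambda_K\le\beta\lambda_{K-1}/8$.

**(c)** The sequence $(\rho_k)$ is bounded, and $r_k$ is the projection of $\rho_k$ onto $[-r_0,r_0]$. Indeed, $\bar\rho$ changes only after a spike, by $-\sigma_j\beta\lambda_K$. By (17), $|\bar\rho_k-2\sigma_jr_0|\le240r_0\delta_1\le r_0$ in stage $j$. Moreover, $\rho_k=\bar\rho_k$ except just after a spike, where $\sigma_j(\rho_k-\bar\rho_k)=(1-\beta)\lambda_{k-1}\in(0,1)$.

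### 4.3. The kernel

By (a), $\int_0^\infty(1+t)\nu(t)\,dt\le32\sum\delta_j\le64\delta_1$. Since $t_k\to\infty$, (12) gives a locally Lipschitz function $\hat s$ on $\mathbb R$ with
$$\hat s(t_k)=s_k,\qquad\nu\le-\hat s'\le2\nu\quad\text{almost everywhere}.$$
Fix the additive constant so that $\hat s(\infty)=0$. Then $\hat s$ is a decreasing bijection onto $(0,\infty)$, and $\psi(t)=\int_t^\infty\hat s$ is finite and convex. The $s_k$ are distinct, lie in $(0,1)$ and tend to $0$. In particular, $w_k\in C\cap\operatorname{int}P$.

Let $\chi$ be the function with $\chi(0)=0$ whose derivative is the projection onto $[-r_0,r_0]$. Define
$$\hat y_k=(-t_k/2,\xi_k,0,\rho_k,p_k,0),\qquad\Phi_k=\tfrac12\psi(t_k)+\tfrac12(\xi_k)_+^2+\chi(\rho_k)+\tfrac12|m_k|^2.$$
The other half of $t_k$ is reserved for making the kernel steep at the boundary.

**Lemma 4.3.** *For all $k,l\ge1$,*
$$\Phi_k-\Phi_l-\langle w_l,\hat y_k-\hat y_l\rangle\ge\tfrac18\|w_k-w_l\|^2.$$

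**Proof.** Write $\Delta$ for the value at $k$ minus the value at $l$. Put
$$D=B_\psi(t_k,t_l),\qquad U=\tfrac12|m_k|^2-\tfrac12|m_l|^2-\langle u_l,\Delta p\rangle.$$
By (b), (c) and (2), the left side is at least $\frac12D+\frac12|\Delta x|^2+\frac12|\Delta r|^2+U$. Since $2\nu\le1$, (2) also gives $D\ge\frac12|\Delta s|^2$. It remains to prove
$$\tfrac14D+\tfrac14|\Delta r|^2+U\ge\tfrac18\big(|\Delta z|^2+|\Delta u|^2+|\Delta m|^2\big).\tag{18}$$

*Case 1: both indices lie in stage $j$.* Then $U=\frac12|\Delta m|^2$ and $|\Delta u|\le|\Delta m|$. Moreover, $\psi''\ge\nu_j$ on $(-\infty,t_j^*]$. By Lemma 4.1(ii), either $|\Delta z|\le|\Delta m|$ or
$$D\ge\tfrac12\nu_j|\Delta t|^2\ge|\Delta z|^2/(8\delta_j).$$
Each alternative gives (18).

*Case 2: the indices lie in stages $j<j'$, in either order.* The right side of (18) is at most $19\delta_j^2$, and $U\ge-3\delta_j^2$. If $j'=j+1$, then $\frac14|\Delta r|^2=r_0^2\ge22\delta_j^2$. If $j'\ge j+2$, then by (a) the interval between $t_k$ and $t_l$ contains an interval of length $T_{j+1}/3$ on which $\psi''\ge\nu_{j+1}$. Hence
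$$\tfrac14D\ge\frac{\nu_{j+1}T_{j+1}^2}{72}=\frac{\delta_j}{144G^2}\ge22\delta_j^2.\qquad∎$$

**Lemma 4.4.** *There is a kernel $h$ satisfying A.2 with $\alpha=1/8$ such that $\operatorname{dom}h=P$ and $\nabla h(w_k)=y_k$ for all $k\ge1$.*

**Proof.** Consider the affine functions
$$\ell_k(w)=\langle\hat y_k,w\rangle-\Phi_k+\tfrac1{16}\big(\|w-w_k\|^2-\|w\|^2\big).$$
By Lemma 4.3, $\ell_l(w_l)-\ell_k(w_l)\ge\frac1{16}\|w_k-w_l\|^2$. Each $s_k$ is isolated among the $s_l$. So there are numbers $\mu_k\in(0,1]$ with
$$\ell_l(w_l)>\ell_k(w_l)+\mu_k\qquad\text{for all }l\ne k.\tag{19}$$
On $P$ we have $x\ge-s$. Using (b), $\Phi_k\ge0$ and the boundedness of $\rho_k,p_k,w_k$, we find a constant $c_0$ such that
$$\ell_k(w)\le-t_ks/4+c_0(1+\|w\|)\qquad\text{for all }w\in P\text{ and all }k.\tag{20}$$

Define $f=+\infty$ outside $P$, and on $P$ put
$$f(w)=\min\Big\{v\in\mathbb R:\ \sum_k\Big(1+\frac{\ell_k(w)-v}{\mu_k}\Big)_+^2\le1\Big\}.$$
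The sum is convex and lower semicontinuous in $(w,v)$, and nonincreasing in $v$. Thus $f$ has a closed convex epigraph. Since $\sup\ell_k\le f\le\sup\ell_k+1$ on $P$, its domain is $P$.

By (20), $\ell_k\to-\infty$ locally uniformly on $\operatorname{int}P$, so locally only finitely many terms matter. At $v=f(w)$ the sum equals $1$ and has negative derivative in $v$. The implicit function theorem shows that $f$ is $C^1$ on $\operatorname{int}P$. By (19), $f=\ell_l$ near $w_l$.

Now define, on $P$,
$$h(w)=\tfrac1{16}\|w\|^2+f(w)-\tfrac12\int_0^s\hat s^{-1}(v)\,dv+\big(\sqrt s-\sqrt{s+x}\big)_+^2,$$
and let $h=+\infty$ elsewhere. The third term is convex because $\hat s^{-1}$ decreases, and finite because $\psi(0)<\infty$. The fourth is the perspective of the convex function $(1-\sqrt v)_+^2$, evaluated at $(s+x,s)$. Both are continuous on $P$ and $C^1$ on its interior. Hence $h$ is lower semicontinuous and $\frac18$-strongly convex.

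At a boundary point, the derivative of $h$ towards the interior is $-\infty$. This comes from the third term if $s=0$, and from the fourth otherwise. So $h$ has no subgradient on the boundary, and it is Legendre by [12, Theorem 26.1]. Lemma 2.2 completes the verification of A.2.

At $w_k$, the first two terms have total gradient $\hat y_k$. The third adds $-t_k/2$ to the first coordinate. The fourth has zero gradient because $x_k\ge0$. Thus $\nabla h(w_k)=y_k$. ∎

We can now state the main result.

**Theorem 4.5.** *Let $\lambda_0>0$ and $0<\eta_1<\eta_0<\phi/2$, and let $(\gamma_k)$ be positive and bounded. For Algorithm 1, the following are equivalent:*

(i) $\sum\gamma_k<\infty$;

(ii) *$w_{k+1}-w_k\to0$ on every instance;*

(iii) *$(w_k)$ converges on every regular instance;*

(iv) *$(\bar w_k)$ converges on every regular instance.*

*If (i) fails, then (ii)–(iv) fail simultaneously for a suitable kernel and starting point on the problem of Section 4.1, which depends only on $\eta_1$. In that run, $(w_k)$ also has cluster points that are not solutions.*

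**Proof.** Proposition 3.2 shows that (i) implies the other statements. Suppose that (i) fails. Take $h$ from Lemma 4.4, and start at $w_0=\bar w_0=w_1$. This is a regular instance.

By induction, Algorithm 1 reproduces the constructed sequences, with $\nabla h(\bar w_k)=\bar y_k$. Indeed, the constructed $w_{k+1}$ lies in $C\cap\operatorname{int}P$ and satisfies $\nabla h(w_{k+1})=\bar y_k-\lambda_kA(w_k)$, so it is the unique minimizer in Step 2.

Every spike is at distance at least $1$ from its predecessor. Hence (ii) and (iii) fail. The spikes accumulate at the points $\hat w^\pm=(0,1,0,\pm r_0,0,0)$. These are not solutions, since $\langle A(\hat w^\pm),w^\pm-\hat w^\pm\rangle=-3$.

It remains to consider $(\bar w_k)$. The function $h$ is bounded on $C$, and
$$\langle y_k,w_k-w^\pm\rangle=-t_ks_k+\xi_kx_k+\rho_k(r_k\mp r_0)+\langle p_k,u_k\rangle$$
is bounded above. So the distances $B_h(w^\pm,w_k)$ are bounded. The quiet points of the odd stages tend to $w^+$, and by A.2 we have $B_h(w^+,w_k)\to0$ along them. By (a), the lengths of these stages tend to infinity.

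Iterating (3) now gives $B_h(w^+,\bar w_k)\to0$ along the last quiet indices of the odd stages. By strong convexity, $w^+$ is a cluster point of $(\bar w_k)$. The even stages give the cluster point $w^-\neq w^+$ in the same way. Thus (iv) fails. ∎

## 5. Conclusion

Among bounded growth sequences, the summable ones are exactly those for which the modified B-GRAAL converges on all regular instances. Shrinking the test parameters does not change this threshold, although it permits geometric growth for the Euclidean kernel. A convergence theorem for bounded nonsummable growth must therefore restrict the kernel or the problem, or use a different step size rule. Our kernel depends on $(\gamma_k)$, and we have not determined the threshold for the Kullback–Leibler distance.

## References

1. A. Alacaoglu, A. Böhm and Y. Malitsky, Beyond the golden ratio for variational inequality algorithms, *J. Mach. Learn. Res.* 24 (2023). arXiv:2212.13955.
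2. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022). arXiv:2001.07999.
3. Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng, Fast last-iterate convergence of learning in games requires forgetful algorithms, *NeurIPS* (2024).
4. H. Chen, J. Li and A. M.-C. So, Spurious stationarity and hardness results for Bregman proximal-type algorithms, arXiv:2404.08073.
5. P. T. Hoai, A new proximal gradient algorithm for solving mixed variational inequality problems with a novel explicit stepsize and applications, Optimization Online (2024).
6. G. Kumar and V. Vetrivel, Modified Bregman golden ratio algorithm for mixed variational inequality problems, arXiv:2503.06285.
7. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.* 184 (2020). arXiv:1803.08832.
8. H. Ou, P. Latafat and A. Themelis, Linesearch-free adaptive Bregman proximal gradient for convex minimization under local relative smoothness, arXiv:2508.01353. (A different adaptive Bregman rule, for minimization.)
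9. F. Orabona, Last-iterate convergence of optimistic multiplicative weight update, arXiv:2606.11773.
10. H. Ou, A. Themelis and P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.
11. E. Pauwels, On the nature of Bregman functions, *Oper. Res. Lett.* 57 (2024).
12. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
13. S. Soe, M. K. Tam and V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975.
14. M. K. Tam and D. J. Uteda, Bregman golden ratio algorithms for variational inequalities, *J. Optim. Theory Appl.* 199 (2023). Numbering follows arXiv:2208.05102.
15. A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017).
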